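# EFFICIENT ESTIMATION IN THE TWO STAR EXPONENTIAL RANDOM GRAPH MODEL AT ALL DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two star model is studied along arbitrary parameter sequences in $\mathbb R^2$, with no restriction on the density of the graph or on the sign and size of the interaction. A necessary and sufficient condition is given for consistent estimation of the two star coefficient. Whenever it holds, a Poisson regression on the degree histogram is asymptotically normal and efficient. In the usual dense parametrization, both parameters are consistently estimable exactly when $\theta_2=o(\sqrt n)$ and $\frac14\log n-|\theta_1|-2\theta_2\to\infty$.

## 1. Introduction

Dense Exponential Random Graph Models (ERGM) with positive interactions are close in cut metric to mixtures of Erdős–Rényi graphs [CD]. Mukherjee [M1] showed that both parameters of the two star model [PN] can nevertheless be recovered from one graph. This paper determines how far that result extends, and the best accuracy possible.

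### 1.1. The two star model

Let $x$ be a simple graph on $[n]$ with degrees $d_1,\dots,d_n$ and mean degree $\bar d$. Put $N=\binom n2$, $E=\frac12\sum d_i$ and $T=\sum\binom{d_i}2$. The model is
$$\mathbb P_\theta(x)\propto e^{aE(x)+bT(x)},\qquad \theta_1=\frac{a+(n-2)b}2,\quad\theta_2=\frac{(n-1)b}4,$$
where $\theta=(\theta_1,\theta_2)$ is the parametrization of [M1]. Let $\theta_c=(0,\frac12)$, $S_1=2E/N-1$ and $S_2=4(n-1)^{-2}\sum(d_i-\bar d)^2$.

**Theorem** [M1, Theorem 2.3]. *Fix $\theta\ne\theta_c$ with $\theta_2>0$. Then $S_3=(1-S_1^2)^{-1}-S_2^{-1}$ and $S_4=\tanh^{-1}S_1-2S_3S_1$ are consistent for $\theta_2$ and $\theta_1$.*

The closest later work is by Mukherjee and Xu [MX], who obtain $\sqrt n$-consistency at fixed parameters with $\theta_2>0$, including $\theta_c$. Consistent estimators for degree-based ERGMs of bounded mean degree are given in [M2]. The scale $n^{-1/2}$ for testing against a dense Erdős–Rényi graph is found in [BN]. Liu, Liu and Lu give a local likelihood expansion with rank one information for dense ERGMs [LLL1], and limit theorems for counts in several sparse regimes with a two star penalty [LLL2]. I know of no earlier efficiency bound for the two parameter problem, or characterization of the sequences along which it is solvable.

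### 1.2. Main results

Here $\theta=\theta_n\in\mathbb R^2$ is arbitrary. Theorem 2.1 shows that one estimator of $b$ is asymptotically normal whenever an explicit quantity $I_n$ diverges, and that estimation is impossible when $I_n$ is bounded. Theorem 2.2 shows that this estimator is jointly efficient for both parameters. Theorem 2.3 gives the exact region where $\theta$ is estimable, with the sharp minimax constant.

Section 2 states the theorems. Section 3 proves them by comparing the degrees with an i.i.d. sample. The lemmas which depend on the sign of $\theta_2$ are proved in Section 4, and two others in the appendix.

## 2. Definitions and statement of results

Let $\mathsf H(y)$ be the entropy of the Bernoulli$(\frac{1+y}2)$ law. Let $m$ maximize $\psi(y)=\theta_1y+\theta_2y^2+\mathsf H(y)$ on $[-1,1]$, so that $m=\tanh(\theta_1+2\theta_2m)$. As in the Curie–Weiss model, the maximizer is unique unless $\theta_1=0$ and $\theta_2>\frac12$. In that case the maximizers are $\pm m$, and we take $m<0$. Also $2\theta_2(1-m^2)\le1$, with equality only at $\theta_c$. Put
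$$\tau_2=\frac{1-m^2}{1-\theta_2(1-m^2)},\qquad \ell(t)=\log\frac t{n-1-t},\qquad V(t)=\frac1{\ell'(t)}=\frac{t(n-1-t)}{n-1}.$$
A sequence is *critical* if $\theta_n\to\theta_c$, and *non critical* if it stays away from $\theta_c$.

**Definition 2.1.** For an integer interval $K\subset\{0,\dots,n-1\}$, let $D$ have the law
$$\nu_{\lambda,b,K}(k)\propto\binom{n-1}k e^{\lambda k+b\binom k2},\qquad k\in K,$$
with mean $\mu$ and variance $\sigma^2$. Let $\kappa$ be the slope and $g(D)$ the residual in the linear regression of $\binom D2$ on $D$. Set
$$s^2=\mathbb Eg(D)^2,\quad v=V(\mu),\quad\rho=\frac{\sigma^2}{2v},\quad\alpha(\lambda)=2\lambda-\ell(\mu).$$

- If $\theta_2>0$, put $I_n=n^3\tau_2^2/32$.
- If $\theta_2\le0$, put $I_n=ns^2$, where $K=\{0,\dots,n-1\}$ and $\lambda$ is the unique root of $\alpha(\lambda)=a$ (see Lemma 3.3).

**Definition 2.2.** Let $W=\{\min d_i,\dots,\max d_i\}$ and
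$$(\hat\lambda,\hat b)=\arg\max_{\lambda,b}\sum_i\log\nu_{\lambda,b,W}(d_i),\qquad\hat a=2\hat\lambda-\ell(\bar d).$$
Let $\hat\theta$ correspond to $(\hat a,\hat b)$. Let $\hat\kappa$ and $\hat I$ be the slope and the residual sum of squares in the least squares regression of $\binom{d_i}2$ on $d_i$. Finally set
$$\frac1{\hat J}=\frac4{\sum(d_i-\bar d)^2}-\frac2{nV(\bar d)},\qquad M_n=\min_k\#\{i:d_i\notin\{k,k+1\}\}.$$

The maximization is a Poisson regression of the degree counts on $k$ and $\binom k2$, with offset $\log\binom{n-1}k$. It has a unique solution when three distinct degrees occur. Otherwise the estimators are defined arbitrarily.

The first theorem is a dichotomy. Below, $\mathcal Z$ is a standard normal vector in $\mathbb R^2$.

**Theorem 2.1.** *Let $\theta_n\in\mathbb R^2$ be any sequence.*

*(a) If $I_n\to\infty$, then $M_n\xrightarrow p\infty$, $\hat I/I_n\xrightarrow p1$ and $\sqrt{\hat I}(\hat b-b)\xrightarrow dN(0,1)$. If the sequence is also non critical, then*
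$$\Pi:=\Big(\sqrt{\hat J}\,\big[\hat a-a+2\hat\kappa(\hat b-b)\big],\ \sqrt{\hat I}\,(\hat b-b)\Big)\xrightarrow d\mathcal Z.$$

*(b) If $I_n=O(1)$, then $M_n=O_p(1)$, and there are parameters $\theta_n'$ with $b'=b-1$ and $\limsup\|\mathbb P_{\theta_n}-\mathbb P_{\theta'_n}\|_{TV}<1$. So no estimator of $b$ is consistent along both sequences.*

Thus $b$ is estimable exactly when the number of vertices outside any two consecutive degree values diverges. The second theorem gives efficiency.

**Theorem 2.2.** *Let $\theta_n$ be non critical with $I_n\to\infty$. There are deterministic $J>0$, $\kappa$ and $I\sim I_n$ with the following properties. For $h\in\mathbb R^2$, let $\theta^h$ correspond to*
$$a^h=a+\frac{h_1}{\sqrt J}-\frac{2\kappa h_2}{\sqrt I},\qquad b^h=b+\frac{h_2}{\sqrt I}.$$
*For any estimators $\tilde h$, and any loss $w\ge0$ with convex symmetric sublevel sets,*
$$\sup_{H}\ \liminf_{n\to\infty}\ \sup_{h\in H}\mathbb E_{\theta^h}w(\tilde h-h)\ge\mathbb Ew(\mathcal Z),$$
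*where $H$ runs over compact subsets of $\{h_2<0\}$. If $\hat h$ is defined by $\theta^{\hat h}=\hat\theta$, then $\hat h-h\xrightarrow d\mathcal Z$ under $\theta^h$, for every $h$ with $h_2<0$.*

Restricting to a half plane only strengthens the lower bound. It is used because a small increase of $b$ can turn a sparse graph into a nearly complete one.

The third theorem concerns $\theta$ itself.

**Theorem 2.3.** *The condition $\sqrt n\,\tau_2\to\infty$ is equivalent to*
$$\theta_2=o(\sqrt n)\quad\text{and}\quad\tfrac14\log n-|\theta_1|-2\theta_2\to\infty.\tag{2.1}$$
*Put $\delta_n=\sqrt{2/n}/\tau_2$.*

*(a) Under (2.1), $\hat\theta-\theta=\delta_n[\zeta_n(-2S_1,1)+o_p(1)]$, where $\zeta_n\xrightarrow dN(0,1)$ and $|S_1|-|m|\xrightarrow p0$.*

*(b) Under (2.1), for any estimators $\tilde\theta$ and any $\epsilon>0$,*
$$\liminf_{n\to\infty}\ \sup_{|\theta'-\theta_n|\le\epsilon}\frac{\mathbb E_{\theta'}|\tilde\theta-\theta'|^2}{\delta_n^2(1+4m^2)}\ge1.$$

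*(c) If $\sqrt n\,\tau_2=O(1)$, then for each $\epsilon>0$ there are $\theta_n'$ with $\theta_2'=\theta_2-\epsilon$, $|\theta_1'-\theta_1|\le3\epsilon$ and $\limsup\|\mathbb P_{\theta_n}-\mathbb P_{\theta_n'}\|_{TV}<1$.*

Condition (2.1) is stable under bounded changes of $\theta$. So an estimator which is uniformly consistent on unit balls around $\theta_n$ exists if and only if (2.1) holds. The critical point and the coexistence line are included.

**Remark 2.1.** Fixed $\theta$ gives $I_n\asymp n^3$. Taking $a=-\log n+O(1)$ with bounded $b\le0$ gives bounded mean degree and $I_n\asymp n$. If $b\to-\infty$ with $\mu>0$ fixed, Lemma 3.1(d) gives $I_n\asymp ne^b$ for non integer $\mu$, and $I_n\asymp ne^{b/2}$ for integer $\mu$. The thresholds for estimation are then $b=-\log n$ and $b=-2\log n$.

**Remark 2.2.** The estimator of [M1] does not suffice for Theorem 2.1. It estimates $b$ by $1/V(\bar d)-(n-1)/\sum(d_i-\bar d)^2$. For $\mu=3/2$ and $b=-5$, integrality of the degrees forces this to exceed $-4$ with high probability, although $I_n\asymp n$.

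## 3. Reduction to independent degrees

Write $\mathbb P=\mathbb P_{\theta_n}$, and "whp" for "with probability tending to one". Constants $c,C>0$ may change from line to line. It suffices to prove each assertion along a further subsequence of any subsequence, choosing $\theta_n'$ to nearly minimize the total variation distance. So assume that $\theta_2$ has constant sign, that $\theta$ converges or $|\theta|\to\infty$, and that other numerical sequences have limits when needed.

Up to a constant, $aE+bT=2\theta_1E-\frac b2\sum d_i(n-1-d_i)$. Hence the complement $x^c$ has law $\mathbb P_{(-\theta_1,\theta_2)}$, and
$$\mathbb P(x^c)=e^{-2N\theta_1S_1(x)}\,\mathbb P(x).\tag{3.1}$$
Complementation preserves $\hat b,\hat I,\hat J,M_n$, and changes the signs of $\hat\theta_1$ and $n-2-2\hat\kappa$. We may therefore assume $\theta_1\le0$, so that $m\le0$. With $\mu_*=(n-1)(1+m)/2$ and $v_*=V(\mu_*)$, the definitions give
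$$a=\ell(\mu_*)-2b\mu_*+b,\qquad\frac4{(n-1)\tau_2}=\frac1{v_*}-b,\qquad bv_*=\theta_2(1-m^2)\le\frac12.\tag{3.2}$$

### 3.1. Auxiliary variables

The auxiliary variables are i.i.d. with law $\nu_{\lambda,b,K}$. The first lemma, proved in the appendix, controls such laws at every scale. Put $G_k(t)=(t-k)(t-k-1)/2$.

**Lemma 3.1.** *Let $D$ be log-concave on an integer interval with at least three points, and define $\mu,\sigma,\kappa,g,s$ as above. Let $\pi_1\ge\pi_2\ge\pi_3$ be its largest masses, the first two carried by $\{k,k+1\}$.*

*(a) $\pi_1\asymp1/(1+\sigma)$, and $P(|D-\mu|\ge t(1+\sigma))\le Ce^{-ct}$.*

*(b) $g(t)=\frac12[(t-\mu)^2-\gamma(t-\mu)-\sigma^2]$ and $\kappa=\mu+\frac{\gamma-1}2$, where $|\gamma|\le C(1+\sigma)$. Also*
$$4s^2\le\mathbb E(D-\mu)^4\le C\sigma^2(1+\sigma^2),\quad\sigma^2\le C(1+s),\quad\mathbb Eg(D)^4\le Cs^2(1+s^2).$$

*(c) For an independent copy $D'$, $P(D-D'\text{ is odd})\ge c\min(1,\sigma^2)$.*

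*(d) If $\sigma=O(1)$, then $\sigma^2\asymp\pi_2$, $s^2\asymp\pi_3$ and $\mathbb EG_k(D)=O(\pi_3)$.*

The next two lemmas are proved in Section 4. Let
$$\mathcal A=\Big\{d:\max_i|d_i-\bar d|\le\big(1+\sqrt{V(\bar d)}\big)\log^2n\Big\}.$$

**Lemma 3.2.** *(a) Let $\theta_2>0$. If $a\le-3\log n$, then $I_n\to0$ and the graph is whp empty or complete. Otherwise $b=O(n^{-1}\log n)$, and there is $L$ with $n^{3/4}\le L=o(n)$ and $bL\to0$ such that:*

- *whp one of $x,x^c$ has all degrees within $L/2$ of $\mu_*$, and $x$ itself does if $m\to0$;*
- *if $|\theta|\to\infty$, then $\mu_*\sim ne^a=o(L)$, and given $\max d_i\le\mu_*+L$ the graph is stochastically dominated by an Erdős–Rényi graph of density $2e^a$.*

*(b) For every parameter sequence, $\mathbb P(\mathcal A)\to1$.*

*(c) For critical sequences, $a-\ell(\bar d)+2b\bar d=O_p(1/n)$.*

Call the case $\theta_2>0$, $a\le-3\log n$ *trivial*. There let $\Omega$ be the event that the graph is empty. This case is excluded from the remaining lemmas. In all other cases put $\Omega=\mathcal A\cap K^n$, where
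$$K=\{0,\dots,n-1\}\ \text{ if }\theta_2\le0,\qquad K=\{k\ge0:|k-\mu_*|\le L\}\ \text{ if }\theta_2>0.$$
Write $\mathbb P^*=\mathbb P(\cdot\mid\Omega)$ and $\nu=\nu_{\lambda,b,K}$. If $\theta_2\le0$ or $m\to0$, then $\mathbb P(\Omega)\to1$. Otherwise, whp exactly one of $x,x^c$ lies in $\Omega$, and (3.1) gives $\mathbb P(\Omega)\ge\frac12-o(1)$.

**Lemma 3.3.** *(a) For large $n$ and all $\lambda$, the law $\nu$ is log-concave and $\sigma^2\le3v$. For non critical sequences there is a constant $\bar\rho<1$ with $\rho\le\bar\rho$ for all $\lambda$, and $\alpha$ is an increasing bijection of $\mathbb R$. For $\theta_2\le0$ this holds for all $n$, with $\bar\rho=\frac12$.*

*(b) Suppose $b=o(n^{-1/2})$ and $\mu\le2n/3$. If $\theta_2>0$, suppose also $|\mu-\mu_*|\le2L/3$. Then $\alpha(\lambda)=\ell(\mu)-2b\mu+O(b^2n+1/n)$. If moreover $v\to\infty$, then $\sigma^{-2}\sim v^{-1}-b$ and $s^2\sim\sigma^4/2$.*

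*(c) Let the sequence be non critical and $\alpha(\lambda)=a$. Then $\mu\le2n/3$ and $ns^2\sim I_n$. Further:*

- *if $\theta_2>0$, then $\mu-\mu_*=o(L)$;*
- *if $\sqrt n\tau_2\to\infty$, then $\sigma\to\infty$, $\mu\sim\mu_*$ and $I_n\sim n^3\tau_2^2/32$;*
- *if $\sqrt n\tau_2=O(1)$, then $I_n=O(n^2)$.*

### 3.2. Contiguous approximation

The comparison of a degree sequence with independent variables through enumeration is due to McKay and Wormald [MW2]. Sparse enumeration was applied to degree-based ERGMs in [DGM] and [M2]. The bounded degree limit of $\nu$ appears in [AC] and [M2].

Call $d$ *even* if its sum is even. For even $d$ put $q=E/N$, and define $r(d)$ by
$$\#\{\text{graphs with degrees }d\}=r(d)\,[q^q(1-q)^{1-q}]^N\prod_i\binom{n-1}{d_i}.$$
Let $d_\circ=\min(\bar d,n-1-\bar d)$ and $R=\sum(d_i-\bar d)^2/[(n-1)V(\bar d)]$. The following formula was conjectured in [MW1].

**Theorem** [LW, Conjecture 1.2 and Corollary 1.5]. *There is an absolute constant $\epsilon_0\in(0,1)$ such that $r(d)\sim\sqrt2e^{(1-R^2)/4}$ whenever $d$ is even, $nd_\circ\to\infty$ and $\max|d_i-\bar d|=o(n^{\epsilon_0}\sqrt{d_\circ})$.*

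The appendix deduces the next lemma from it.

**Lemma 3.4.** *Uniformly over even $d\in\mathcal A$, for large $n$, we have $r(d)\le2$. If $d_\circ\ge n^{-\epsilon_0}$, then $r(d)\sim\sqrt2e^{(1-R^2)/4}$. If $\bar d<n^{-\epsilon_0}$, $E\to\infty$ and $T/E\to0$, then $r(d)\to\sqrt2$.*

Let $\Lambda$ be $N$ times the relative entropy of Bernoulli$(q)$ with respect to Bernoulli$(\mu/(n-1))$. Then $[q^q(1-q)^{1-q}]^N\propto e^{\Lambda+\ell(\mu)E}$. So for any $\lambda$,
$$\mathbb P^*(d)\propto1\{d\in\mathcal A,\ d\text{ even}\}\;r(d)\,e^{\Lambda+(a-\alpha(\lambda))E}\,\nu^n(d).\tag{3.3}$$
Put $I=ns^2$, $\xi(t)=((t-\mu)/\sigma,\ g(t)/s)$ and $Z=n^{-1/2}\sum\xi(d_i)$. Under $\nu$, the vector $\xi$ has mean zero and identity covariance.

**Lemma 3.5.** *Let $d\sim\nu^n$, where $\mu\le2n/3$ and $\rho$ converges.*

*(a) If $n\sigma^2\to\infty$, then $\nu^n(\mathcal A)\to1$, $\nu^n(\text{even})\to\frac12$ and $\Lambda=\rho Z_1^2/2+o_p(1)$. Given that $d$ is even, $r(d)$ converges in probability to a positive constant.*

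*(b) If $I\to\infty$, then $n\sigma^2\to\infty$, and $Z\xrightarrow d\mathcal Z$ given that $d$ is even. In probability, $M_n\to\infty$, $\hat I/I\to1$, $(\hat\kappa-\kappa)\sigma/s\to0$ and $n\sigma^2/(4\hat J)-(1-\rho)\to0$. Moreover*
$$\sqrt I(\hat b-b)=Z_2+o_p(1),\qquad\frac{\sqrt n\sigma}2\big[\hat a-\alpha(\lambda)+2\kappa(\hat b-b)\big]=(1-\rho)Z_1+o_p(1),\tag{3.4}$$
*and $\kappa$ may be replaced by $\hat\kappa$ here.*

*Proof.* (a) We have $\bar d-\mu=\sigma Z_1/\sqrt n=o_p(v)$, so $V(\bar d)/v\xrightarrow p1$. A Taylor expansion gives the claim on $\Lambda$. Parts (a) and (c) of Lemma 3.1 give the claims on $\mathcal A$ and on parity.

Since $\mathbb E\xi_1^4=o(n)$, we have $R-2\rho\xrightarrow p0$. Lemma 3.4 now settles the claim on $r$ if $\mu$ is bounded below. If $\mu\to0$, then (4.2) below gives $\sigma^2\le(1+o(1))\mu$, so
$$0\le\mathbb ED(D-1)=\sigma^2+\mu^2-\mu=o(\mu).$$
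Thus $R\to1$, $E\to\infty$ and $T/E\to0$ in probability. Both ranges in Lemma 3.4 then give $r\to\sqrt2$.

(b) Lemma 3.1(b) gives $n\sigma^2\to\infty$ and $\mathbb E|\xi|^4=o(n)$. So Lyapunov's theorem applies to $Z$. To condition on parity, fix $t\in\mathbb R^2$ and let $\phi=\mathbb E(-1)^De^{it\cdot\xi(D)/\sqrt n}$. Then
$$1-|\phi|^2\ge P(D-D'\text{ odd})-2P(|t\cdot\xi|>\sqrt n/2)\ge c\min(1,\sigma^2)-o(1/n).$$
Hence $\phi^n\to0$, which proves the conditional limit.

The fourth moment bound also shows that the empirical mean and covariance of $\xi$ converge to zero and the identity. This gives the claims on $\hat I,\hat\kappa,\hat J$. If $\sigma$ is bounded, then $n\pi_3\to\infty$, so three values each occur a diverging number of times. If $\sigma\to\infty$, then $\pi_1\to0$, and the largest degree count is $o_p(n)$. In both cases $M_n\xrightarrow p\infty$.

For (3.4), use the local coordinates
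$$\lambda'=\lambda+\frac{u_1}{\sqrt n\sigma}-\frac{\kappa u_2}{\sqrt I},\qquad b'=b+\frac{u_2}{\sqrt I}.$$
Up to a constant, the objective in Definition 2.2 is the concave function
$$u\cdot Z-n\log\mathbb E_\nu\big[e^{u\cdot\xi/\sqrt n}\mid W\big],\tag{3.5}$$
where the expectation is over a fresh sample conditioned to lie in $W$.

The fourth moment bound gives $\max_i|\xi(d_i)|=o_p(\sqrt n)$. Also $\xi_1$ is affine, $\xi_2$ is convex, and $\xi_2\ge-C(1+s)/s=-o(\sqrt n)$. Therefore $\max_W|\xi|=o_p(\sqrt n)$.

A fresh sample falls outside $W$ with probability at most $2/(n+1)$, so $\nu(W^c)=O_p(1/n)$. By Hölder's inequality,
$$\mathbb E_\nu[|\xi|^2;W^c]=o_p(1),\qquad\mathbb E_\nu[|\xi|;W^c]=o_p(n^{-1/2}).$$
Expanding the exponential shows that (3.5) equals $u\cdot Z-|u|^2/2+o_p(1)$, uniformly on compact sets. By concavity, the maximizer is $Z+o_p(1)$. Together with
$$\sqrt n\sigma[\ell(\bar d)-\ell(\mu)]=2\rho Z_1+o_p(1),$$
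this proves (3.4). ∎

**Lemma 3.6.** *Let the sequence be non critical and $\alpha(\lambda)=a$. Then $e^\Lambda$ is bounded in $L^p(\nu^n)$ for $1<p<1/\bar\rho$. If $I_n\to\infty$, the same holds for $d\mathbb P^*/d\nu^n$, and under $\mathbb P^*$*
$$Y:=\big(\sqrt{1-\rho}\,Z_1,\ Z_2\big)\xrightarrow d\mathcal Z.$$

*Proof.* The second derivative at $t$ of the Cramér function of $\nu$ is the inverse variance of the tilt of $\nu$ with mean $t$. By Lemma 3.3(a), it is at least $1/(2\bar\rho V(t))$. As a function of $\bar d=t$, $\Lambda/n$ has second derivative $1/(2V(t))$. Both functions vanish with their first derivatives at $\mu$. Chernoff's bound therefore gives $\nu^n(\Lambda\ge u)\le2e^{-u/\bar\rho}$, which proves the first claim.

By Lemmas 3.4 and 3.5, the weight in (3.3) is at most $2e^\Lambda$ and equals $c\,1\{\text{even}\}e^{\rho Z_1^2/2}+o_p(1)$. Uniform integrability gives the remaining claims. ∎

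In particular, $o_p(1)$ statements pass from $\nu^n$ to $\mathbb P^*$.

### 3.3. Proofs of the theorems

**Proof of Theorem 2.1(a).** There are two cases.

- *Non critical sequences.* Take $\alpha(\lambda)=a$. Lemmas 3.5 and 3.6 give all the assertions under $\mathbb P^*$, with $\Pi=Y+o_p(1)$. This suffices if $\mathbb P(\Omega)\to1$.

  Otherwise $m$ stays away from $0$. By (3.1) we may assume that $N\theta_1$ has a finite limit, since $N\theta_1\to-\infty$ would give $\mathbb P(\Omega)\to1$. The factor in (3.1) then converges uniformly on $\Omega$ to a positive constant. So, given $x^c\in\Omega$, the law of $x^c$ is within $o(1)$ of $\mathbb P^*$ in total variation. Finally,
$$\Pi_1(x^c)=-\Pi_1(x)-4\theta_1\sqrt{\hat J},$$
and $\theta_1\sqrt{\hat J}=O_p(1/n)$. The assertions follow on this event too.

- *Critical sequences.* Call an integer $j$ *good* if $|j-\mu_*|\le2L/3$ and $|a-\ell(j)+2bj|\le C/n$. By Lemma 3.2, $\lfloor\bar d\rfloor$ is good with probability arbitrarily close to one when $C$ is large.

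  Fix any sequence of good $j$, and choose $\lambda$ so that $\mu=j$. Lemma 3.3(b) gives $a-\alpha(\lambda)=O(1/n)$, $\sigma^2\sim n/2$ and $I\sim I_n$. Condition (3.3) on $\lfloor\bar d\rfloor=j$, that is, on $0\le Z_1<\sqrt n/\sigma$. The resulting density is bounded. Up to $o_p(1)$, it is proportional to
$$1\{\text{even}\}\,1\{0\le Z_1<\sqrt2\}\,e^{Z_1^2/2+t_nZ_1},\qquad t_n=O(1).$$
So $Z_2$ remains asymptotically standard normal, and the expansions of Lemma 3.5(b) persist. The sequence of good $j$ was arbitrary, so the conclusions hold unconditionally. ∎

In both cases the proof also gives
$$\hat\theta_1-\theta_1=\Big(\frac{n-2}2-\hat\kappa\Big)(\hat b-b)+O_p\Big(\frac1{\sqrt n\sigma}\Big),\qquad\hat\kappa=\bar d+O_p(1+\sigma).\tag{3.6}$$

**Proof of Theorem 2.1(b).** It suffices to find a deterministic $k\in\{0,\dots,n-2\}$ such that
$$G:=\sum_iG_k(d_i)=T-2kE+\text{const}$$
is tight under $\mathbb P^*$. Indeed, $0\le M_n\le G$, so $M_n$ is then tight under $\mathbb P$ by (3.1). Also, for $0\le t\le1$, the law $\mathbb P'$ with parameters $(a+2kt,b-t)$ satisfies $\mathbb P'\ge e^{-tG}\mathbb P$. Hence
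$$1-\|\mathbb P-\mathbb P'\|_{TV}\ge\mathbb Ee^{-G}\ge c.\tag{3.7}$$

- *$\theta_2>0$.* Take $k=0$, so that $G=T$. The trivial case is clear. Otherwise $I_n=O(1)$ forces $|\theta|\to\infty$ and $n^3e^{2a}=O(1)$. The domination in Lemma 3.2(a) then gives tightness.

- *$\theta_2\le0$.* Take $\alpha(\lambda)=a$ and $k$ as in Lemma 3.1. By that lemma $\sigma$ is bounded, and $G$ has bounded mean under $\nu^n$. From (3.3), Lemma 3.6 and Hölder's inequality, every event $F$ satisfies
$$\mathbb P^*(F)\le C\,\nu^n(F)^{1/3}/z_n,\qquad z_n=\mathbb E_{\nu^n}[r(d);\ d\in\mathcal A,\ d\text{ even}].\tag{3.8}$$
So we are done if $z_n\ge c$. By Lemma 3.5(a), this holds if $n\sigma^2\to\infty$.

  Suppose $n\sigma^2=O(1)$, and let $j$ be the mode of $\nu$. Since $1-\pi_1\le4\sigma^2$, we have $\pi_1^n\ge c$. If $nj$ is even, the constant sequence $j$ has $r\ge c$, by Lemma 3.4 or because $r(0)=1$. So again $z_n\ge c$.

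  If $nj$ is odd, use the $n$ sequences with one entry moved to the second most likely value. They give $z_n\ge cn\pi_2$, which leaves only the case $n\pi_2\to0$. Log-concavity gives $\nu(j\pm t)\le(2\pi_2)^t$, so
$$\nu^n\Big(\sum|d_i-j|\ge6\Big)\le\sum_{t\ge6}(4n\pi_2)^t.$$
By (3.8), this event has $\mathbb P^*$ probability $O(n\pi_2)\to0$. Outside it $G$ is bounded. ∎

**Proof of Theorem 2.2.** Take $\alpha(\lambda)=a$, the corresponding $\kappa$ and $I$, and $J=n\sigma^2/[4(1-\rho)]$. Then $\mathbb P_{\theta^h}\propto e^{h\cdot Y}\mathbb P$. Fix $h$ with $h_2<0$. We have $h\cdot Y=\sum f(d_i)$, where $f$ has mean zero and variance $O(1/n)$ under $\nu$. By Lemma 3.1(b),
$$f(t)=I^{-1/2}\Big[\frac{h_2}2(t-\mu)^2+O\big((1+\sigma)|t-\mu|+\sigma^2\big)\Big].$$
Thus $\sup f\le C(1+\sigma^2)/\sqrt I\to0$. The inequality $e^u\le1+u+u^2$ for $u\le1$ shows that $e^{h\cdot Y}$ is bounded in every $L^p(\nu^n)$. By Lemma 3.6 it is uniformly integrable under $\mathbb P^*$, and its mean tends to $e^{|h|^2/2}$.

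Next we show that $\mathbb P_{\theta^h}(\Omega)\to1$. Lemma 3.2(b) gives $\mathbb P_{\theta^h}(\mathcal A)\to1$. The set $\mathcal A\setminus\Omega$ is empty unless $\theta_2>0$. In that case every degree of a sequence in it is at distance at least $L/2$ from $\mu$, so $h\cdot Y\le-cnL^2/\sqrt I\to-\infty$. Since $\mathbb P(\Omega)$ is bounded below, this set is negligible. Consequently
$$\big\|\mathbb P_{\theta^h}-e^{h\cdot Y-|h|^2/2}\,\mathbb P^*\big\|_{TV}\to0.\tag{3.9}$$
By (3.4), $\hat h=Y+o_p(1)$. Hence $\hat h-h\xrightarrow d\mathcal Z$ under $\theta^h$.

The lower bound follows by the Hájek–Le Cam argument. By truncation, assume that $w$ is bounded. Let $H\subset\{h_2<0\}$ be a closed ball of radius $t$, and $H'$ the concentric ball of radius $t-\sqrt t$. By (3.9) and dominated convergence, the average risk over $H$ is at least
$$\frac1{|H|}\,\mathbb E^*\Big[1\{Y\in H'\}\,e^{|Y|^2/2}\int_Hw(\tilde h-h)e^{-|h-Y|^2/2}\,dh\Big]-o(1).$$
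Anderson's lemma [V, Lemma 8.5] states that $\mathbb Ew(\mathcal Z+u)\ge\mathbb Ew(\mathcal Z)$ for all $u$. So for $Y\in H'$ the integral is at least $2\pi[\mathbb Ew(\mathcal Z)-\|w\|_\infty e^{-t/2}]$. Also $\mathbb E^*[e^{|Y|^2/2};Y\in H']\to|H'|/(2\pi)$. Letting $t\to\infty$ completes the proof. ∎

**Proof of Theorem 2.3.** With $z=\tanh^{-1}|m|$,
$$1/\tau_2=\cosh^2z-\theta_2,\qquad|\theta_1|+2\theta_2=z+2\theta_2(1-|m|).$$
If $\theta_2\ge0$, the last term lies in $[0,1]$ and $1/\tau_2\asymp e^{2z}$, which gives the equivalence. If $\theta_2<0$, then $\sqrt n\tau_2\to\infty$ means that $e^{2z}$ and $\theta_2$ are both $o(\sqrt n)$, and this implies (2.1). Conversely, suppose that (2.1) holds and $e^{2z}\ge c\sqrt n$ along a subsequence. Then the last term tends to zero, which contradicts (2.1).

(a) Lemma 3.3(c), or the definition of $I_n$ in the critical case, gives $(n-1)/(4\sqrt{I_n})\sim\delta_n$. Also $\sigma\to\infty$ and $\tau_2\le2$, so $1/(\sqrt n\sigma)=o(\delta_n)$. Theorem 2.1(a) and (3.6) now give the expansion. The claim on $S_1$ follows from Lemma 3.2(a) if $\theta_2>0$, and from Lemmas 3.3(c) and 3.6 otherwise.

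(b) For non critical sequences, $\kappa=\mu_*+o(n)$. Hence
$$\theta^h-\theta=\delta_n[h_2(-2m,1)+o(1)]\to0$$
uniformly for bounded $h$. Project $\tilde\theta-\theta$ on the direction $(-2m,1)$, and apply Theorem 2.2 with $w(h)=h_2^2$. For critical sequences, apply this result to the constant sequence $(0,\frac12-t)$ with radius $\epsilon/2$. Then let $t\downarrow0$ and use continuity of $\tau_2$.

(c) If $I_n=O(1)$, use (3.7) with $t=4\epsilon/(n-1)$. Otherwise we may assume $I_n\to\infty$. The sequence is non critical, and $I=O(n^2)$ by Lemma 3.3(c). Choose a constant $C\ge4\epsilon\sqrt I/(n-1)$. By (3.9), the distance between $\mathbb P$ and $\mathbb P_{\theta^h}$ stays below one for $h=(0,-C)$.

In a one parameter exponential family, total variation distance from the base point is monotone along each ray. So the same holds for $h=(0,-4\epsilon\sqrt I/(n-1))$, which has $\theta_2'=\theta_2-\epsilon$. The bound on $\theta_1'$ holds because $k$ and $\kappa$ lie in $[0,n-2]$. ∎

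## 4. The two domains

This section proves Lemmas 3.2 and 3.3, separating $\theta_2>0$ from $\theta_2\le0$.

### 4.1. Location of the degrees

**Proof of Lemma 3.2(a).** Put $B=1+|\theta|$, $y_i=2d_i/(n-1)-1$ and $U=n^{-1}\sum(y_i-S_1)^2$. Up to a constant, $aE+bT$ equals
$$N(\theta_1S_1+\theta_2S_1^2+\theta_2U)=\sum_{i<j}\Big[(2x_{ij}-1)\big(\theta_1+\theta_2(y_i+y_j)\big)-\frac{\theta_2}2(y_i^2+y_j^2)\Big].$$
By the left side, the partition function is at least $\exp(N\max\psi-o(BN))$.

To bound the weight of one degree sequence, freeze $y$ on the right side and sum over all graphs. This produces a discrete form of the auxiliary density of [PN] and [M1]. Since
$$\log2\cosh(\theta_1+2\theta_2u)-\theta_2u^2=\max_t[\psi(t)-\theta_2(t-u)^2]\le\max\psi,$$
that weight is at most $\exp(N\max\psi-\theta_2n^2U/4)$. There are at most $n^n$ degree sequences, so $\theta_2U=o_p(B)$. Summing the left side over graphs with a given number of edges now shows that, for some $\epsilon_n\to0$, whp
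$$\theta_2U\le\epsilon_nB,\qquad\psi(S_1)\ge\max\psi-\epsilon_nB.\tag{4.1}$$

Fix $i$. Condition on a graph on $[n]\setminus\{i\}$ which has a completion satisfying (4.1), and let $S$ be the value of $S_1$ for that completion. If $d_j'$ are the degrees of the smaller graph, a neighbourhood $F$ of $i$ has conditional weight
$$\exp\Big\{\sum_{j\in F}(a+bd_j')+b\binom{|F|}2\Big\}.$$
By Cauchy–Schwarz and (4.1), $b\sum_j|d_j'-(n-1)(1+S)/2|=o(Bn)$. Hence the conditional probability that $y_i=y$ is proportional to
$$\exp\Big\{(n-1)\Big[\psi(y)-\frac{\theta_2}2(y-S)^2+o(B)\Big]\Big\}.$$
The bracket is $\max\psi-o(B)$ at the grid point nearest to $S$. A union bound over $i$ and $y$ shows that $\max\psi-\psi(y_i)$ and $\theta_2(y_i-S_1)^2$ are $o_p(B)$, uniformly in $i$.

Along a subsequence, $\psi/B$ converges uniformly. The limit has one maximizer or two opposite ones, and the latter requires $\lim\theta_2/B>0$. So whp either all $y_i$ equal $m+o(1)$, or all equal $-m+o(1)$. For bounded $\theta$, the lemma follows on letting $L/n$ tend to zero slowly enough.

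If $|\theta|\to\infty$, then $m\to-1$, $a\to-\infty$ and $(n-2)b\le|a|$. Given $\max d_i\le t$ and all other edges, any edge is present with probability at most $e^{a+2bt}$. This gives stochastic domination by an Erdős–Rényi graph of that density. First take $t=o(n)$, for which the density is at most $e^{0.9a}$. By (3.1), events that are negligible for $x$ in this phase are also negligible for $x^c$. Equation (3.2) gives $\mu_*\le ne^{0.9a}$. This settles the case $a\le-3\log n$.

Otherwise take $L=ne^{a/2}+n^{3/4}$. Then $bL\to0$, and both $\mu_*$ and, whp, the maximum degree in this phase are $o(L)$. Now (3.2) gives $\mu_*\sim ne^a$. Taking $t=\mu_*+L$ gives the last claim. ∎

**Proof of Lemma 3.2(b).** The argument is a form of degree switching, as used in [LW]. Fix $i\ne j$. Condition on the sums $x_{ik}+x_{jk}$ for $k\ne i,j$, and on all edges not occurring in these sums. Let $n_{ij}$ be the number of sums equal to one. Then $X=d_i-d_j$ has the law of a sum of $n_{ij}$ independent signs, reweighted by $e^{bX^2/4}$.

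If $bn_{ij}\le2-c$, then $e^{cX^2/(8n_{ij})}$ has bounded conditional mean. For $b\ge0$ this follows from the sub-Gaussian bound for sums of signs, because the normalizing constant is at least one. For $b<0$ the reweighting makes $|X|$ stochastically smaller.

The condition $bn_{ij}\le2-c$ is automatic if $\theta_2\le0$. For $\theta_2>0$, outside the trivial case, it holds whp for all pairs:

- By part (a), $bn_{ij}\le2b\mu_*+o(1)$. This tends to zero if $|\theta|\to\infty$.
- For bounded $\theta$, $2b\mu_*=4\theta_2(1+m)\le2/(1+|m|)$. Its limit is below $2$ unless the sequence is critical.
- For critical sequences, all conditional edge probabilities are bounded below. So whp every pair has at least $cn$ common neighbours, and $n_{ij}\le(1-c)n$, while $bn\to2$.

Let $\omega=\max d_i-\min d_i$. Since $n_{ij}\le4V(\bar d)+2\omega$, a union bound gives $\omega^2\le C(V(\bar d)+\omega)\log n$ whp. This implies $d\in\mathcal A$. ∎

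**Proof of Lemma 3.2(c).** The preceding argument gives $\mathbb E[X^2;\,bn_{ij}\le2-c]=O(n)$, and so $\sum(d_i-\bar d)^2=O_p(n^2)$.

The next step is that of [M1, Lemma 4.1], which goes back to [C]. Let $p_e$ be the conditional probability of the edge $e=ij$ given all others. Its log odds are $a+b(d_i+d_j-2x_e)$. For $f\ne e$, replacing $p_f$ by its value at $x_e=0$ shows that $\mathbb E(x_e-p_e)(x_f-p_f)$ is $O(b)$ if $e,f$ are adjacent, and zero otherwise. Thus $\sum_e(x_e-p_e)=O_p(n)$.

A second order Taylor expansion gives $\sum_ep_e=N/(1+e^{-a-2b\bar d})+O_p(n)$. Divide by $N$ and take log odds. ∎

### 4.2. The law $\nu$

**Proof of Lemma 3.3.** (a) The second difference of $\log\nu$ at $k$ is
$$b-\log\Big(1+\frac1k\Big)-\log\Big(1+\frac1{n-1-k}\Big).$$
It is negative if $b\le0$. If $b>0$ and $\theta$ is bounded, it equals $b-(1+o(1))/v_*<0$. If $b>0$ and $|\theta|\to\infty$, it is negative because $b\max K\to0$.

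Let $\nu^+(k)\propto(k+1)\nu(k+1)$ and $\nu^-(k)\propto(n-1-k)\nu(k)$. Direct computation shows that the mean of $\nu^+$ minus that of $\nu^-$ is $\sigma^2/v-1$.

- If $\theta_2\le0$, then $\nu^+(k)\propto e^{bk}\nu^-(k)$, so $\sigma^2\le v$.
- If $\theta_2>0$, the same formula holds with the support shifted one step to the left, which can only lower the mean. For $0\le t\le b$, the tilt of $\nu^-$ by $e^{tk}$ has density $1+o(1)$ with respect to $\nu$, uniformly on $K$. Its variance is therefore $(1+o(1))\sigma^2$. Integrating over $t$ gives $\sigma^2/v-1\le(1+o(1))b\sigma^2$.

In the second case $bv=bv_*+o(1)\le\frac12+o(1)$. So in both cases, uniformly in $\lambda$,
$$\frac{\sigma^2}v\le\frac{1+o(1)}{1-\max(b,0)\,v}.\tag{4.2}$$
For non critical sequences, $\limsup bv_*<\frac12$. This gives $\bar\rho$, and $\alpha'=2(1-\rho)$ gives the bijection.

(b) Sum the identity $(k+1)\nu(k+1)=e^{\lambda+bk}(n-1-k)\nu(k)$ over $k,k+1\in K$. The boundary terms vanish if $\theta_2\le0$. If $\theta_2>0$, their relative size is $O(e^{-cn^{1/4}})$ by Lemma 3.1(a). Expanding $e^{b(D-\mu)}$ with the same tail bound gives
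$$\mu=e^{\lambda+b\mu}(n-1-\mu)\big(1+O(b^2n+1/n)\big),$$
which is the first claim.

If $v\to\infty$, put $\sigma_0^{-2}=v^{-1}-b$. Then $\sigma_0\to\infty$ and $\sigma_0=O(\sqrt v)$. The mode is within $O(\sqrt v)$ of $\mu$. Within $O(\sigma_0)$ of the mode, the second difference of $\log\nu$ is $-(1+o(1))/\sigma_0^2$. So $(D-\text{mode})/\sigma_0$ converges to a standard normal. By log-concavity all moments converge, which gives the remaining claims.

(c) If $\theta_2\le0$, the symmetric member of the family has $\alpha=-(n-2)b\ge a$, so $\mu\le(n-1)/2$. If $\theta_2>0$, then $\mu\le\mu_*+L$.

Suppose $b=o(n^{-1/2})$, as is automatic for $\theta_2>0$. Apply (b) to the member with mean $\mu_*$, and use (3.2) and $d\alpha/d\ell(\mu)=1/\rho-1\ge c$. This gives
$$\ell(\mu)-\ell(\mu_*)=O(b^2n+1/n).$$
Hence $\mu\sim\mu_*$ and $v\sim v_*$, and $\mu-\mu_*=O(\log^2n)$ if $\theta_2>0$. If $v_*\to\infty$, then (b) and (3.2) give $\sigma\to\infty$ and $ns^2\sim n^3\tau_2^2/32$. By (3.2), this covers every sequence with $\sqrt n\tau_2\to\infty$.

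If $\theta_2>0$ and $v_*$ is bounded, then $\nu(k+1)/\nu(k)=(1+o(1))\mu/(k+1)$ uniformly on $K$. When $\mu$ has a positive limit, the moments converge to Poisson moments. When $\mu\to0$, we have $\sigma^2\sim\mu$, $\operatorname{Var}\binom D2\sim\mu^2/2$ and $\operatorname{Cov}(D,\binom D2)=O(\mu^2)$. Either way $s^2\sim\mu^2/2$, so $ns^2\sim I_n$.

Finally let $\sqrt n\tau_2=O(1)$. The bound on $I_n$ is immediate if $\theta_2>0$. For $\theta_2\le0$, it suffices by Lemma 3.1(b) to show that $\sigma^2=O(\sqrt n)$. If $b=o(n^{-1/2})$, then $\sigma^2\le v\sim v_*=O(\sqrt n)$ by (3.2). If $b\le-cn^{-1/2}$, the mass at distance $t$ from the mode is at most $\pi_1e^{bt(t-1)/2}$. Then $\pi_1\ge cn^{-1/4}$, and Lemma 3.1(a) applies. ∎

## 5. Appendix

**Proof of Lemma 3.1.** Chebyshev's inequality gives $\pi_1\ge c/(1+\sigma)$. By unimodality, the mass at distance $t_0=\lceil2/\pi_1\rceil$ from the mode is at most $\pi_1/2$. By log-concavity, the mass at any distance $t$ is then at most $2\pi_12^{-t/t_0}$. So $\sigma$ and the distance from $\mu$ to the mode are $O(1/\pi_1)$, and (a) follows.

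The formulas for $g$ and $\kappa$ hold with $\gamma=\mathbb E(D-\mu)^3/\sigma^2$. The bound $4s^2\le\mathbb E(D-\mu)^4$ holds because $g$ is a regression residual. The remaining claims split into two cases.

- *$\sigma$ exceeds a large constant.* Part (a) bounds all standardized moments. The probability that $D$ is within $c\sigma$ of a root of $g$ is at most $(4c\sigma+2)\pi_1\le\frac12$. Hence $s\asymp\sigma^2$, and (b) follows. Unimodality gives $|\mathbb E(-1)^D|\le\pi_1$, which proves (c).

- *$\sigma$ is bounded.* Then $\pi_1\ge c$. We claim that
$$\mathbb E\big[(1+|D-k|)^8;\ D\notin\{k,k+1\}\big]\le C\pi_3.\tag{5.1}$$
If $\pi_3\ge\pi_1/4$, this follows from (a). Otherwise $k-1$ and $k+2$ are within two steps of the mode and have mass at most $\pi_3<\pi_1/4$. By log-concavity, the masses beyond them at least halve at each step, which proves (5.1).

  It follows that $\mathbb E|D-\mu|^j\le C\pi_2$ for $j=2,3,4$, while $\sigma^2\ge\pi_1\pi_2$. This gives the claims on $\sigma^2$, $\gamma$ and the fourth moment. Part (c) follows from $P(D-D'\text{ odd})\ge2\pi_1\pi_2$.

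  Since $G_k(t)-\binom t2$ is affine, $s^2\le\mathbb EG_k(D)^2\le C\pi_3$. The three largest masses may be taken at consecutive points. The second difference of $g$ is one, so $|g|\ge\frac14$ at one of these points, and $s^2\ge\pi_3/16$. Finally $|g(t)|\le C(1+|t-k|)^2$, so (5.1) gives $\mathbb Eg(D)^4\le Cs^2$ and $\mathbb EG_k(D)\le C\pi_3$. ∎

**Proof of Lemma 3.4.** If $d_\circ\ge n^{-\epsilon_0}$, the quoted theorem of [LW] applies to every sequence of even $d\in\mathcal A$, and hence uniformly. Note that $\sqrt2e^{1/4}<2$.

By complementation, it remains to treat $\bar d<n^{-\epsilon_0}$. There $\max d_i=O(\log^2n)$, so $E$ and $T$ are $o(n)$. Therefore
$$[q^q(1-q)^{1-q}]^N\prod_i\binom{n-1}{d_i}=(1+o(1))\frac{(2E/e)^E}{\prod_id_i!}.$$
The number of graphs with degrees $d$ is $(2E-1)!!\,P_d/\prod_id_i!$, where $P_d$ is the probability that a uniform pairing of the half edges is simple. The ratio $(2E-1)!!/(2E/e)^E$ is at most $\sqrt2$, and tends to $\sqrt2$ as $E\to\infty$. Counting the expected loops and double edges gives $1-P_d=O(T/E+T^2/E^2)$. This proves both remaining claims. ∎
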